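\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
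\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{Max-value entropy search is consistent,\\but quadratically slow in the worst case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that exact max-value entropy search with noisy evaluations is consistent for Gaussian process priors with continuous paths, and we determine its worst-case Bayesian simple regret. Up to logarithmic factors, reaching regret $\epsilon$ on $K$ points takes $K^2/\epsilon^4$ evaluations, the square of the number that suffices for uniform sampling. The upper bound uses the Gaussian Poincar\'e inequality to bound the acquisition function from below. A polynomial loss occurs even when the function values are independent standard normals.
\end{abstract}

\section{Introduction}

Entropy search optimises an unknown function by evaluating it wherever the observation is most informative about the maximiser \citep{villemonteix2009,hennig2012,hernandez2014}. Max-value entropy search (MES) replaces the maximiser with the maximum value, which is a scalar and so is easier to work with \citep{hoffman2015,wang2017}. The method is widely used, and there is continuing work on approximating its mutual information criterion more faithfully \citep{nguyen2022,cheng2025,rakotoarison2026}. However, it has not been established that greedily learning the maximum value leads to a good point.

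\citet{wang2017} stated a regret bound for a one-sample version of their closed-form surrogate. \citet{takeno2022} found problems in the proof, and \citet{takeno2024} gave a valid bound for that version, which is a randomised probability-of-improvement rule. Among one-step lookahead methods, consistency is known for the knowledge gradient \citep{bect2019}, and a rate is known for a variance-reduction rule with an added exploration term \citep{takeno2026}. The last paper lists guarantees for the entropy search family, including MES, as open. We know of no consistency result, rate or lower bound for the MES criterion itself.

We give all three. The bound that we prove for MES after $n$ evaluations is, up to logarithmic factors, the standard bound for Thompson sampling after $\sqrt n$ evaluations, and this loss is real. On $K\le\sqrt n$ points, the worst-case regret of MES is of order $\sqrt K\,n^{-1/4}$ over all Gaussian priors, and of order $K/\sqrt n$ over independent ones. Uniform sampling achieves $\sqrt{K/n}$.

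Our starting point is the analysis of Thompson sampling by \citet{perneczky2026}. They apply the Gaussian Poincar\'e inequality to the sampled optimal value, whose gradient is the chosen arm, and so bound its variance by the uncertainty at that arm. In our problem the variance of the optimal value is the denominator of a lower bound on mutual information. We pair their step with a second Poincar\'e-type inequality, applied to the gradient itself, which controls the numerator.

The results concern the exact criterion, maximised to within a factor of two. They do not cover the truncated-Gaussian surrogates that are commonly used in its place.

\section{Problem setting}

We work in the Bayesian setting with Gaussian observation noise.

\paragraph{Gaussian process prior.}
Let $\cX$ be a compact metric space, possibly finite. Let $f$ be a Gaussian process on $\cX$ with continuous paths, mean $\mu_0$ and covariance $k_0$. Write $\sigma_0^2(x)=k_0(x,x)$, assume that $0<\sigma_0(x)\le1$ for all $x$, and set $f_\star=\max_{x\in\cX}f(x)$.

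\paragraph{Interaction.}
In round $t=1,2,\dots$ the learner picks $X_t\in\cX$ as a measurable function of the past data, and observes
\[
  Y_t=f(X_t)+\tau Z_t .
\]
Here $\tau\in(0,1]$, and the $Z_t$ are independent $\cN(0,1)$ variables, independent of $f$. The upper bounds on $\sigma_0$ and $\tau$ can always be arranged by rescaling.

Let $\cF_t=\sigma(X_1,Y_1,\dots,X_t,Y_t)$, and let a subscript $t$ denote conditioning on $\cF_t$. Given $\cF_t$, the process $f$ is Gaussian with mean $\mu_t$, variance $\sigma_t^2$ and covariance $k_t$, where $k_0-k_t$ is positive semidefinite. After $n$ rounds the learner recommends $\hat X_n\in\argmax_x\mu_n(x)$. Its Bayesian simple regret is
\[
  R_n=\E[f_\star-f(\hat X_n)]=\E r_n,
  \qquad\text{where}\qquad
  r_t=\E_tf_\star-\max_{x\in\cX}\mu_t(x).
\]
Since $\max_x\mu_t(x)$ is a submartingale, $R_n$ is nonincreasing in $n$.

\paragraph{Complexity of the prior.}
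Define the maximum information gain at unit noise \citep{srinivas2010}, truncated below at one:
\[
  \gamma_m=1\vee\sup_{x_1,\dots,x_m\in\cX}\tfrac12\log\det\bigl(I+(k_0(x_i,x_j))_{i,j\le m}\bigr).
\]
Let $g=f-\mu_0$ and $\dist(x,x')^2=\E(g(x)-g(x'))^2$. Fix $0\le\delta\le\frac12\min_x\sigma_0(x)$ and a set $\cC\subset\cX$ of $N<\infty$ points such that every $x\in\cX$ has $\dist(x,z)\le\delta$ for some $z\in\cC$. Put
\[
  \beta=2+2\log N,\qquad
  \ell_n=\beta+1+\tfrac12\log(1+n/\tau^2),\qquad
  \omega=\delta\sqrt\beta+\E\sup_{\dist(x,x')\le\delta}\bigl(g(x)-g(x')\bigr).
\]
The net $\cC$ appears only in the analysis. When $\cX$ has $K$ points we take $\cC=\cX$ and $\delta=0$, so that $N=K$ and $\omega=0$.

\section{Algorithm and main results}

\paragraph{Algorithm.}
Write $\MI$ for mutual information, and $\MI_t$ for mutual information under the posterior given $\cF_t$. With $Z\sim\cN(0,1)$ independent of everything else, the acquisition function is
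\[
  \cI_t(x)=\MI_t\bigl(f_\star;\,f(x)+\tau Z\bigr).
\]
By MES we mean any learner whose choices satisfy
\begin{equation}\label{eq:mes}
  \cI_t(X_{t+1})\ge\tfrac12\iota_t,
  \qquad\text{where}\qquad
  \iota_t=\sup_{x\in\cX}\cI_t(x),
  \qquad t\ge0 .
\end{equation}
Every result below holds for every such learner, and in particular for exact maximisation with arbitrary tie-breaking.

\paragraph{Main result.}
We begin with the guarantee, which needs no initial design or forced exploration.

\begin{theorem}[Regret bound]\label{thm:upper}
MES is consistent, that is, $R_n\to0$. For all integers $n,m\ge1$,
\begin{equation}\label{eq:general}
  R_n\le2\omega+\sqrt{\beta\gamma_m}\,\biggl(\frac5{\sqrt m}+65\Bigl(\frac{\beta\ell_n}{n}\Bigr)^{1/4}\biggr).
\end{equation}
In particular,
\begin{equation}\label{eq:root}
  R_n\le2\omega+70\,\ell_n\sqrt{\frac{\gamma_{\lceil\sqrt n\rceil}}{\sqrt n}} .
\end{equation}
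If $\cX$ has $K$ points whose values are independent under the prior, then also $R_n\le3\ell_nK/\sqrt n$.
\end{theorem}

\begin{remark}[Standard kernels]
For Thompson sampling, the usual bound is $\tilde O(\sqrt{\gamma_n/n})$ \citep{russo2014,takeno2024}, and \eqref{eq:root} is this bound with $\sqrt n$ in place of $n$. For squared exponential and Mat\'ern kernels on $[0,1]^D$, the choice $\delta\asymp1/n$ gives $\ell_n=O(\log n)$ and, by Dudley's entropy bound, $\omega=\tilde O(1/n)$. The estimates of $\gamma_m$ in \citet{vakili2021} then give $R_n=\tilde O(n^{-1/4})$ for the squared exponential kernel and $R_n=\tilde O(n^{-\nu/(4\nu+2D)})$ for the Mat\'ern kernel of smoothness $\nu>1/2$.
\end{remark}

\paragraph{Lower bounds.}
On $K$ points, $\gamma_m\le1\vee\frac K2\log(1+m)$, so \eqref{eq:root} is $\tilde O(\sqrt K\,n^{-1/4})$. The next theorem shows that this bound and the bound for independent values are both tight up to logarithmic factors.

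\begin{theorem}[Worst-case priors]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\tau=1$, $q\in\{1,2\}$, $d\ge1$ and $n\ge d^2$. Then there is a prior on $qd+1$ points, with independent values when $q=1$, for which MES has
\[
  R_n\ge\frac{c}{\log(ed)}\Bigl(\frac d{\sqrt n}\Bigr)^{1/q}.
\]
\end{theorem}

For comparison, evaluating $K$ points in turn for $n\ge K$ rounds gives $\sigma_n^2\le2K/n$ everywhere. Under any prior, this learner therefore has
\begin{equation}\label{eq:uniform}
  R_n\le\E\max_x\bigl(f(x)-\mu_n(x)\bigr)\le2\sqrt{K\log(K)/n}.
\end{equation}
The priors in Theorem~\ref{thm:lower} are tailored to $n$. The inefficiency of MES does not depend on such tailoring.

\begin{theorem}[Standard normal prior]\label{thm:iid}
Fix $\tau\in(0,1]$ and $1<\alpha<1+\tau^2/(2+\tau^2)$. Let the prior consist of $K$ independent $\cN(0,1)$ values, and let $n=\lfloor K^\alpha\rfloor$. With probability tending to one as $K\to\infty$, MES leaves at least half of the points unevaluated in its first $n$ rounds. For all sufficiently large $K$,
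\[
  R_n\ge\frac1{25\sqrt{\log K}} .
\]
\end{theorem}

With the same budget, \eqref{eq:uniform} is polynomially small in $K$. Both lower bounds are proved in Appendix~\ref{app:lower}.

\begin{remark}[The source of the loss]
Consider one of $d$ independent and identically distributed values with small variance $s^2$. Up to logarithmic factors, an evaluation of it reveals at most $s^2/d^2$ nats about their maximum. This falls to $s^4/d^2$ when the value affects the maximum only through its magnitude. By contrast, a plausible maximiser that has been evaluated $t$ times still yields about $1/t$ nats per evaluation, so MES keeps returning to it. The effect resembles the failure of myopic rules when the value of information is nonconcave \citep{frazier2010}. Our lower bounds are for finite domains, and we do not determine the exact rate for a fixed squared exponential or Mat\'ern prior.
\end{remark}

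\section{Proof of main result}

Because $f_\star$ is a single number, the whole interaction reveals only logarithmically many nats about it. The following lemma is proved in Appendix~\ref{app:budget}.

\begin{lemma}[Information budget]\label{lem:budget}
For any learner, $\sum_{t=0}^{n-1}\E\,\cI_t(X_{t+1})\le\ell_n$.
\end{lemma}

By \eqref{eq:mes}, the average of $\E\iota_t$ over $t<n$ is then at most $2\ell_n/n$. Our task is to show that a small $\iota_t$ forces a small $r_t$. This is the information-ratio scheme of \citet{russo2016,russo2018}, with a fourth power of the regret in place of the square; see \citet{lattimore2021} for ratios with other powers. We connect $\iota_t$ to $r_t$ through
\[
  c_1=\sup_{x\in\cX}\Cov_t\bigl(f_\star,f(x)\bigr),
  \qquad
  c_2=\sup_{x\in\cX}\Cov_t\bigl(f_\star,(f(x)-\mu_t(x))^2\bigr).
\]
The second covariance is needed because the first can vanish by symmetry. Degree-two Hermite coefficients play a similar role for convex sets in \citet{de2022}.

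We will use Gaussian concentration in the following form \citep[Theorems~5.6 and~5.8]{boucheron2013}. If $M$ is the maximum of a continuous Gaussian process on a compact set, with all variances at most $v^2$, then
\begin{equation}\label{eq:borell}
  \P(|M-\E M|>uv)\le2e^{-u^2/2},\qquad u>0 .
\end{equation}

\begin{lemma}[Information bounds covariance]\label{lem:cov}
Let $U\sim\cN(0,1)$, let $W$ have finite variance $v$, and suppose that $\MI(W;U)\le\iota<\infty$. Then $|\Cov(W,U)|\le\sqrt{2v\iota}$. If also $\P(|W-\E W|>u)\le2e^{-u^2/2}$ for all $u>0$, then
\[
  \Cov(W,U^2)\le\sqrt{8v\iota}+14\,\iota^{3/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $\E W=0$ and $v,\iota>0$. By the Donsker--Varadhan inequality, $\E h(W,U)\le\iota$ whenever $h(W,U)$ is integrable and $\E e^{h(w,U)}\le1$ for each fixed $w$. Taking $h(w,u)=\lambda wu-\lambda^2w^2/2$ and optimising over $\lambda\in\R$ gives the first claim.

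For the second, let $L=\iota^{-1/4}$, let $\bar w$ be the projection of $w$ onto $[-L,L]$, and set $1/\lambda=\sqrt{2v/\iota}+4L$. Then $|\lambda\bar w|\le1/4$. Since $\E e^{\theta(U^2-1)}\le e^{2\theta^2}$ for $|\theta|\le1/4$, we may take $h(w,u)=\lambda\bar w(u^2-1)-2\lambda^2\bar w^2$. This gives
\[
  \E[\bar W(U^2-1)]\le\frac\iota\lambda+2\lambda v\le\sqrt{8v\iota}+4\iota^{3/4}.
\]
The tail assumption gives $\E(W-\bar W)^2\le\int_0^\infty4ue^{-(L+u)^2/2}\dif u\le4e^{-L^2/2}$. By Cauchy--Schwarz,
\[
  \E[(W-\bar W)(U^2-1)]\le\sqrt8\,e^{-L^2/4}\le10L^{-3}=10\iota^{3/4}.
\]
Adding the two displays finishes the proof.
\end{proof}

To apply this with $W=f_\star$, we need the variance of the maximum and expressions for the two covariances. Part~(a) below is the Poincar\'e bound for support functions of \citet{perneczky2026}, with offsets; see \citet{chatterjee2014} for the history of such bounds. Part~(c) uses the rotation argument of Maurey and Pisier \citep{pisier1986}, together with convexity. We write $\norm{y}_A^2=y\tran Ay$.

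\begin{lemma}[Poincar\'e bounds for a maximum and its gradient]\label{lem:poincare}
Let $S$ be finite, let $\eta$ be a standard Gaussian vector, and let
\[
  J(\eta)=\max_{x\in S}\bigl(m_x+\langle\phi_x,\eta\rangle\bigr)
\]
for some scalars $m_x$ and vectors $\phi_x$. Put $G=\nabla J(\eta)$, $b=\E G$ and $H=\E[G\eta\tran]$. Then, almost surely, $G=\phi_x$ for every maximiser $x$, and the following hold.
\begin{enumerate}
\item[(a)] $\Var J(\eta)\le\E\norm G^2$.
\item[(b)] $H$ is symmetric positive semidefinite, and for every vector $y$,
\[
  \Cov\bigl(J(\eta),\langle y,\eta\rangle\bigr)=\langle y,b\rangle,
  \qquad
  \Cov\bigl(J(\eta),\langle y,\eta\rangle^2\bigr)=y\tran Hy .
\]
\item[(c)] If $G'$ is an independent copy of $G$ and $A\succeq0$, then
\[
  \E\norm{G-G'}_A\le\frac\pi2\sqrt{\tr(AH)\tr(H)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Two affine functions with different slopes agree on a null set, which gives the claim about $G$. Let $J_\epsilon(\eta)=\epsilon\log\sum_x\exp((m_x+\langle\phi_x,\eta\rangle)/\epsilon)$. This function is smooth and convex, its Hessian is bounded, and its gradient lies in the convex hull of the $\phi_x$. As $\epsilon\to0$, we have $J_\epsilon\to J$ uniformly and $\nabla J_\epsilon\to\nabla J$ almost everywhere. By dominated convergence it suffices to prove (a)--(c) for $J_\epsilon$, which we now call $J$.

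Part~(a) is the Gaussian Poincar\'e inequality \citep[Theorem~3.20]{boucheron2013}. For~(b), Gaussian integration by parts gives $H=\E\nabla^2J(\eta)\succeq0$, as well as $\E[J(\eta)\langle y,\eta\rangle]=\langle y,b\rangle$ and
\[
  \E\bigl[J(\eta)(\langle y,\eta\rangle^2-\norm y^2)\bigr]=\E[\langle y,G\rangle\langle y,\eta\rangle]=y\tran Hy .
\]

For~(c), let $\eta'$ be an independent copy of $\eta$ and put $\eta_\theta=\eta\cos\theta+\eta'\sin\theta$. For each $\theta$, the vector $\eta_\theta$ and its derivative $\dot\eta_\theta$ are independent standard Gaussians. With $B_\theta=\nabla^2J(\eta_\theta)$,
\[
  \nabla J(\eta')-\nabla J(\eta)=\int_0^{\pi/2}B_\theta\dot\eta_\theta\dif\theta .
\]
Convexity gives $B_\theta\succeq0$, and hence $B_\theta^2\preceq\tr(B_\theta)B_\theta$. Conditioning on $\eta_\theta$ and then using Cauchy--Schwarz,
\[
  \E\norm{B_\theta\dot\eta_\theta}_A
  \le\E\sqrt{\tr(AB_\theta^2)}
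  \le\E\sqrt{\tr(AB_\theta)\tr(B_\theta)}
  \le\sqrt{\tr(AH)\tr(H)} .
\]
Integrating over $\theta$ gives~(c).
\end{proof}

The matrix $A$ will come from an auxiliary design, which the learner never evaluates. The construction is the usual one behind information-gain bounds \citep{srinivas2010}.

\begin{lemma}[Auxiliary design]\label{lem:design}
Let $S\subset\cX$ be finite, and suppose that $\langle\phi_x,\phi_{x'}\rangle=k_t(x,x')$ for $x,x'\in S$. For each $m\ge1$ there are $x_1,\dots,x_m\in S$ such that $V=I+\sum_{i=1}^m\phi_{x_i}\phi_{x_i}\tran$ satisfies
\[
  \max_{x\in S}\norm{\phi_x}_{V^{-1}}^2\le\frac{3\gamma_m}m .
\]
\end{lemma}

\begin{proof}
Start from $V_0=I$. Let $x_i$ maximise $\norm{\phi_x}^2_{V_{i-1}^{-1}}$, call the maximum $u_i$, and set $V_i=V_{i-1}+\phi_{x_i}\phi_{x_i}\tran$. The $u_i$ are nonincreasing and lie in $[0,1]$. Since $k_0-k_t$ is positive semidefinite, $\log\det V_m\le2\gamma_m$. Therefore
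\[
  mu_{m+1}\le\sum_{i=1}^mu_i\le\frac1{\log2}\sum_{i=1}^m\log(1+u_i)=\frac{\log\det V_m}{\log2}\le3\gamma_m .\qedhere
\]
\end{proof}

We now come to the central estimate. On a finite domain, the numbers $a$ and $w$ below are $\E_t\sigma_t^2(x_\star)$ and $\E_t[f(x_\star)-\mu_t(x_\star)]$, where $x_\star$ maximises $f$.

\begin{proposition}[Uncertainty at the maximiser]\label{prop:width}
Fix $t\ge0$, $m\ge1$ and a realisation of $\cF_t$. There are numbers $a\in[0,1]$ and $w\ge0$ such that
\begin{gather}
  \Var_t(f_\star)\le a,\label{eq:var}\\
  r_t\le w\le\sqrt{\beta a}+\omega,\label{eq:width}\\
  a\le c_1+\sqrt{6\gamma_ma/m}+3\sqrt{\gamma_mc_2w}.\label{eq:self}
\end{gather}
If $\cX$ has $K$ points with independent values, then also $a\le Kc_1$.
\end{proposition}

\begin{proof}
Work under the posterior, and write $\bar f=f-\mu_t$. Let $S\subset\cX$ be finite, and represent $\bar f(x)=\langle\phi_x,\eta\rangle$ for $x\in S$, with $\eta$ standard Gaussian. Apply Lemma~\ref{lem:poincare} to $f_S=\max_{x\in S}f(x)$, and let $x_\star$ be a maximiser over $S$. Define
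\[
  a_S=\E_t\norm G^2=\E_t\sigma_t^2(x_\star),
  \qquad
  w_S=\tr H=\E_t\bar f(x_\star).
\]
Let $c_1^S$ and $c_2^S$ be defined as $c_1$ and $c_2$, with $S$ and $f_S$ in place of $\cX$ and $f_\star$. By part~(b),
\[
  c_1^S=\max_{x\in S}\langle\phi_x,b\rangle,\qquad c_2^S=\max_{x\in S}\phi_x\tran H\phi_x\ge0 .
\]
We first prove the three inequalities on $S$. The first, $\Var_t(f_S)\le a_S$, is part~(a).

For the second, $\E_tf_S-\max_{\cX}\mu_t\le w_S$ because $\mu_t(x_\star)\le\max_\cX\mu_t$. For $x\in S$, pick $z(x)\in\cC$ with $\dist(x,z(x))\le\delta$, and let $\Lambda=\max_{z\in\cC}|\bar f(z)|/\sigma_t(z)$. Integrating $\P_t(\Lambda^2>u)\le1\wedge Ne^{-u/2}$ gives $\E_t\Lambda^2\le\beta$. Conditioning does not increase the variance of an increment, so $\sigma_t(z(x))\le\sigma_t(x)+\delta$. Hence
\[
  w_S\le\E_t\bigl[(\sigma_t(x_\star)+\delta)\Lambda\bigr]+\E_t\max_{x\in S}\bigl(\bar f(x)-\bar f(z(x))\bigr).
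\]
The first term is at most $\sqrt{\beta a_S}+\delta\sqrt\beta$. On $S\cup\cC$, the prior law of $g$ is that of $\bar f$ plus an independent centred Gaussian vector. By Jensen's inequality, the second term is therefore at most the expected supremum in the definition of $\omega$. Thus $w_S\le\sqrt{\beta a_S}+\omega$.

For the third, take $V$ from Lemma~\ref{lem:design} and put $A=V-I$, so that $\tr(AH)\le mc_2^S$. Since $G$ and its independent copy $G'$ take values in $\{\phi_x:x\in S\}$,
\[
  \norm{G-G'}^2\le\norm{G-G'}_{V^{-1}}\norm{G-G'}_V
  \le2\sqrt{\frac{3\gamma_m}m}\,\bigl(\norm{G-G'}+\norm{G-G'}_A\bigr).
\]
Now $\E_t\norm{G-G'}^2=2(a_S-\norm b^2)$, and $\norm b^2=\E_t\langle G,b\rangle\le c_1^S$. Taking expectations and using part~(c),
\[
  a_S\le c_1^S+\sqrt{\frac{3\gamma_m}m}\Bigl(\sqrt{2a_S}+\frac\pi2\sqrt{mc_2^Sw_S}\Bigr)
  \le c_1^S+\sqrt{\frac{6\gamma_ma_S}m}+3\sqrt{\gamma_mc_2^Sw_S}.
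\]

If $\cX$ is finite, take $S=\cX$. Independent values remain independent under the posterior. In that case the $\phi_x$ are orthogonal and $\langle\phi_x,b\rangle=\P_t(x_\star=x)\sigma_t^2(x)$. Summing over $x$ gives $a\le Kc_1$.

In general, let $S$ increase along a sequence of finite sets with dense union. Then $f_S\uparrow f_\star$ almost surely and in $L^2$. By Cauchy--Schwarz, $c_i^S\le c_i+\sqrt2\,\norm{f_\star-f_S}_{L^2}$ for $i=1,2$. The pairs $(a_S,w_S)$ are bounded, and any limit point $(a,w)$ satisfies \eqref{eq:var}--\eqref{eq:self}.
\end{proof}

The Poincar\'e bound \eqref{eq:var} puts a factor $\sqrt a$ in the estimates of both covariances. This makes \eqref{eq:self} self-bounding, and is the source of the exponent $1/4$.

\begin{proposition}[Information-to-regret bound]\label{prop:step}
For all $t\ge0$ and $m\ge1$, almost surely,
\[
  r_t\le2\omega+\sqrt{\beta\gamma_m}\,\Bigl(\frac5{\sqrt m}+54(\beta\iota_t)^{1/4}\Bigr).
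\]
If $\cX$ has $K$ points with independent values, then also $r_t\le2K\sqrt{\beta\iota_t}$.
\end{proposition}

\begin{proof}
Write $\iota=\iota_t$, which is at most $\frac12\log(1+\tau^{-2})$, and take $a,w$ from Proposition~\ref{prop:width}. Fix $x$, let $s^2=\sigma_t^2(x)+\tau^2\le2$, and put $U=(f(x)+\tau Z-\mu_t(x))/s$. Under the posterior, $U$ is standard normal and $\MI_t(f_\star;U)\le\iota$. As $Z$ is centred and independent of $f$,
\[
  \Cov_t(f_\star,f(x))=s\Cov_t(f_\star,U),
  \qquad
  \Cov_t\bigl(f_\star,(f(x)-\mu_t(x))^2\bigr)=s^2\Cov_t(f_\star,U^2).
\]
Lemma~\ref{lem:cov}, with \eqref{eq:borell} and \eqref{eq:var}, now gives
\begin{equation}\label{eq:c}
  c_1\le2\sqrt{a\iota},\qquad c_2\le6\sqrt{a\iota}+28\iota^{3/4}.
\end{equation}

If $\sqrt{\beta a}\le\omega$, then $r_t\le2\omega$ by \eqref{eq:width}. Otherwise $r_t\le w\le2\sqrt{\beta a}$, and it suffices to show that
\begin{equation}\label{eq:goal}
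  \sqrt a\le\sqrt{6\gamma_m/m}+27\sqrt{\gamma_m}\,(\beta\iota)^{1/4}.
\end{equation}
This is immediate if $a\le\sqrt\iota$, since $\beta,\gamma_m\ge1$. If $a>\sqrt\iota$, then $\iota<1$ and $\iota^{3/4}\le\sqrt{a\iota}$, so $c_2\le34\sqrt{a\iota}$ and $c_2w\le68a\sqrt{\beta\iota}$. Substituting into \eqref{eq:self} and dividing by $\sqrt a$,
\[
  \sqrt a\le2\sqrt\iota+\sqrt{6\gamma_m/m}+25\sqrt{\gamma_m}\,(\beta\iota)^{1/4}.
\]
Since $\sqrt\iota\le\iota^{1/4}$, this implies \eqref{eq:goal}.

In the independent case, $a\le Kc_1\le2K\sqrt{a\iota}$ by \eqref{eq:c}. As $\omega=0$, we obtain $r_t\le\sqrt{\beta a}\le2K\sqrt{\beta\iota}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the monotonicity of $R_n$, the rule \eqref{eq:mes} and Lemma~\ref{lem:budget},
\[
  R_n\le\frac1n\sum_{t=0}^{n-1}\E r_t,
  \qquad
  \frac1n\sum_{t=0}^{n-1}\E\iota_t\le\frac{2\ell_n}n .
\]
Proposition~\ref{prop:step} and Jensen's inequality give \eqref{eq:general}, because $54\cdot2^{1/4}<65$. Taking $m=\lceil\sqrt n\rceil$ and using $1\le\beta\le\ell_n$ gives \eqref{eq:root}. In the independent case, the same argument gives $R_n\le2K\sqrt{2\beta\ell_n/n}\le3\ell_nK/\sqrt n$.

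It remains to prove consistency. Fix a small $\delta>0$ and a net $\cC$ of minimal size. Conditioning on the values of $f$ on $\cC$ splits $k_0$ into a covariance of rank at most $N$ and a covariance whose diagonal is at most $\delta^2$. Since $\log\det(I+A+B)\le\log\det(I+A)+\tr B$ for $A,B\succeq0$,
\[
  \gamma_m\le1+\tfrac N2\log(1+m)+\tfrac12m\delta^2 .
\]
Letting $n\to\infty$ and then $m\to\infty$ in \eqref{eq:general},
\[
  \limsup_{n\to\infty}R_n\le2\omega+5\delta\sqrt{\beta/2}\le6\omega .
\]

Finally, $\omega\to0$ as $\delta\to0$. Indeed, the compact sets $\{\dist\le\delta\}\subset\cX^2$ decrease to $\{\dist=0\}$, and by separability and continuity the increments of $g$ almost surely vanish on the latter set. Thus the supremum in $\omega$ tends to zero almost surely, and in mean by dominated convergence. In particular, $g$ has bounded paths that are uniformly continuous for $\dist$. For such a process, Sudakov's minoration gives $\delta\sqrt{\log N}\to0$ along minimal nets \citep[Corollary~3.19]{ledoux1991}.
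\end{proof}

\appendix

\section{Information budget}\label{app:budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Since $X_{t+1}$ is $\cF_t$-measurable, the chain rule shows that the sum in the statement equals $\MI(f_\star;\cF_n)$. We bound this by bounding a posterior density.

For $z\in\cC$, let
\[
  C_z=\{x:\dist(x,z)\le\delta\},\qquad M_z=\max_{x\in C_z}f(x),\qquad s_z=\sigma_0(z)\ge2\delta .
\]
Fix $z$, and put $\zeta=g(z)/s_z$ and $\psi(x)=\Cov(f(x),\zeta)$. Then $|\psi|\le1$ on $\cX$, and $\psi\ge s_z-\delta\ge s_z/2$ on $C_z$. The process $\tilde f=f-\zeta\psi$ is independent of $\zeta\sim\cN(0,1)$, and
\[
  Y_t-\tilde f(X_t)=\zeta\psi(X_t)+\tau Z_t .
\]
Hence, given $\tilde f$ and $\cF_n$, the variable $\zeta$ is Gaussian with precision at most $P=1+n/\tau^2$. For fixed $\tilde f$, the maximum $M_z$ is an increasing function of $\zeta$ with slope at least $s_z/2$. Its conditional density is therefore at most $(2/s_z)\sqrt{P/(2\pi)}$. Averaging over $\tilde f$ gives the same bound conditionally on $\cF_n$ alone.

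The sets $C_z$ cover $\cX$. Let $z_\star$ be the first $z$, in some fixed order, with $M_z=f_\star$. The posterior density $p_n$ of $(z_\star,f_\star)$ on $\cC\times\R$ then satisfies
\[
  p_n(z,u)\le\frac2{s_z}\sqrt{\frac P{2\pi}} .
\]
Let $v_z=3s_z/2$, which bounds $\sigma_0$ on $C_z$. Let $\bar p$ be the density under which $z$ is uniform on $\cC$ and, given $z$, the second coordinate is $\cN(\E M_z,v_z^2)$. Mutual information is at most the expected relative entropy from the posterior to any fixed law. With $W_z=(M_z-\E M_z)/v_z$, it follows that
\[
  \MI(f_\star;\cF_n)\le\MI\bigl((z_\star,f_\star);\cF_n\bigr)
  \le\E\log\frac{p_n(z_\star,f_\star)}{\bar p(z_\star,f_\star)}
  \le\log(3N\sqrt P)+\frac12\E\max_{z\in\cC}W_z^2 .
\]
By \eqref{eq:borell} and a union bound, $\E\max_zW_z^2\le2\log(2N)+2$. The right-hand side is thus at most $2\log N+\frac12\log P+1+\log6\le\ell_n$.
\end{proof}

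\section{Lower bounds}\label{app:lower}

Both proofs compare two kinds of points. The first is a point whose value is independent of the rest and may well be the maximum.

\begin{lemma}[Information at a plausible maximiser]\label{lem:contender}
Let $\cX$ be finite. Suppose that, given $\cF_t$, the value $f(x)$ is independent of $f_{-x}=\max_{x'\ne x}f(x')$. Then, for every $u\in\R$,
\[
  \cI_t(x)\ge\frac{\sigma_t^2(x)}{2\pi}\,\P_t(f_{-x}\le u)^2
  \exp\Bigl(-\frac{(u-\mu_t(x))^2}{\sigma_t^2(x)}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $W$ be the indicator of $\{f_\star\le u\}=\{f_{-x}\le u\}\cap\{f(x)\le u\}$. Take $s$ and $U$ as in the proof of Proposition~\ref{prop:step}, and let $\varphi$ be the standard normal density. By independence,
\[
  \Cov_t(W,U)=-\frac{\sigma_t(x)}s\,\P_t(f_{-x}\le u)\,\varphi\Bigl(\frac{u-\mu_t(x)}{\sigma_t(x)}\Bigr).
\]
Since $\Var_tW\le1/4$, data processing and Lemma~\ref{lem:cov} give $\cI_t(x)\ge2\Cov_t(W,U)^2$. It remains to use $s^2\le2$.
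\end{proof}

The second is one member of a large group of exchangeable points.

\begin{lemma}[Information at one of many points]\label{lem:crowd}
Let $\xi_1,\dots,\xi_d,Z$ be independent standard normals, let $\rho\in(0,1)$, and put
\[
  U=\rho\xi_1+\sqrt{1-\rho^2}\,Z,\qquad M_1=\max_{i\le d}\xi_i,\qquad M_2=\max_{i\le d}|\xi_i| .
\]
If $p\ge1$ and $\theta=(2p-1)\rho^2<1$, then for $q\in\{1,2\}$,
\[
  \MI(M_q;U)\le33\,d^{-2+1/p}\,\frac{\theta^q}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_i=\xi_i$ if $q=1$ and $\zeta_i=|\xi_i|$ if $q=2$, and let $F$ be the distribution function of $\zeta_1$. Let $L_w$ be the density of $U$ given $\zeta_1=w$, relative to $\cN(0,1)$. Write $h_j$ for the orthonormal Hermite polynomials. By Mehler's formula, $L_w=1+\sum_j\rho^jh_j(w)h_j$, where $j$ runs over the positive multiples of $q$. Thus
\[
  \chi(w):=\norm{L_w-1}^2_{L^2(\cN(0,1))}=\sum_j\rho^{2j}h_j(w)^2 .
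\]
Gaussian hypercontractivity gives $\norm{h_j(\xi_1)}_{L^{2p}}^2\le(2p-1)^j$ \citep[Theorem~5.10]{janson1997}, and so
\[
  \chi_p:=\norm{\chi(\zeta_1)}_{L^p}\le\sum_{j\ge q}\theta^j=\frac{\theta^q}{1-\theta}.
\]
Relative entropy is at most the $\chi^2$-divergence. Hence $\MI(M_q;U)\le\MI(\zeta_1;U)\le\chi_p$, which proves the claim for $d\le2$.

Now let $d\ge3$. Given $M_q=z$, the variable $\zeta_1$ equals $z$ with probability $1/d$, and otherwise has law $F$ conditioned on being at most $z$. Since $\int(L_w-1)\dif F(w)=0$, the relative density of $U$ given $M_q=z$, minus one, equals
\[
  \frac{L_z-1}d-\frac{d-1}{d}\cdot\frac1{F(z)}\int_{w>z}(L_w-1)\dif F(w).
\]
By Cauchy--Schwarz, its squared norm is at most
\[
  \frac{2\chi(z)}{d^2}+\frac{2(1-F(z))}{F(z)^2}\int_{w>z}\chi(w)\dif F(w).
\]
Integrating against the law of $M_q$, whose distribution function is $F^d$, and exchanging the integrals,
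\[
  \MI(M_q;U)\le\int\chi(w)\biggl(\frac2dF(w)^{d-1}+2d\int_0^{F(w)}v^{d-3}(1-v)\dif v\biggr)\dif F(w).
\]
The inner integral is at most
\[
  F(w)^{(d-3)/2}\int_0^1v^{(d-3)/2}(1-v)\dif v=\frac4{d^2-1}F(w)^{(d-3)/2},
\]
so the bracket is at most $(11/d)F(w)^{(d-3)/2}$. The function $\frac{d-1}2F^{(d-3)/2}$ is a probability density with respect to $F$, and is bounded by $d$. By Jensen's inequality, the mean of $\chi$ under this density is at most $d^{1/p}\chi_p$. Therefore
\[
  \MI(M_q;U)\le\frac{22}{d(d-1)}\,d^{1/p}\chi_p\le33\,d^{-2+1/p}\chi_p .\qedhere
\]
\end{proof}

We also need Nazarov's inequality \citep[Theorem~1]{cck2017}. If $M$ is the maximum of $k$ jointly Gaussian variables with mean zero and variance one, then
\begin{equation}\label{eq:nazarov}
  \P(u<M\le u+\epsilon)\le\epsilon\bigl(\sqrt{2\log k}+2\bigr),\qquad u\in\R,\ \epsilon>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
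Take $\xi_i$ and $M_q$ as in Lemma~\ref{lem:crowd}, and let $\kappa\ge0$ be the median of $M_q$. Set
\[
  \lambda=\log(ed),\qquad
  \theta_0=\Bigl(\frac{10^{-5}d^2}n\Bigr)^{1/q},\qquad
  s=\sqrt{\frac{\theta_0}{2\lambda}},\qquad
  \epsilon=\frac1{16\sqrt\lambda}.
\]
By \eqref{eq:nazarov} with $k\le2d$, we have $\P(M_q>\kappa+\epsilon)\ge1/4$.

The domain consists of the points $0,1,\dots,d$, together with $-1,\dots,-d$ when $q=2$. Let $f(i)=s\xi_i$ and $f(-i)=-s\xi_i$ for $i\ge1$. Independently of these, let
\[
  f(0)\sim\cN\bigl(s(\kappa+\epsilon/4),\,1/n\bigr).
\]
Then $f_\star=\max\{f(0),sM_q\}$.

Let $\tilde\mu_t$ be the posterior mean of $f(0)$ given $f(0)+Z_1,\dots,f(0)+Z_t$. The sequence $\sqrt n(\tilde\mu_t-\tilde\mu_0)$, $t\le n$, has the law of a standard Brownian motion sampled at the times $t/(n+t)\in[0,1/2]$. Since $d\le\sqrt n$ and $d\ge\lambda$, there is a universal $c'>0$ with
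\begin{equation}\label{eq:scale}
  s\epsilon\ge\frac{c'}\lambda\Bigl(\frac d{\sqrt n}\Bigr)^{1/q}\ge\frac{c'}{\sqrt n}.
\end{equation}
A Brownian motion stays in $[-c'/4,c'/4]$ up to time $1/2$ with positive probability. Hence the event
\[
  \cE=\bigl\{s\kappa\le\tilde\mu_t\le s(\kappa+\epsilon/2)\text{ for all }t\le n\bigr\}
\]
has probability at least a universal constant $c''>0$.

We claim that, on $\cE$, MES evaluates the point $0$ in each of the first $n$ rounds. Suppose that it has done so in rounds $1,\dots,t$, where $0\le t<n$. Then $\mu_t(0)=\tilde\mu_t$ and $\sigma_t^2(0)\ge1/(2n)$, while the $\xi_i$ keep their prior law and remain independent of $f(0)$. Lemma~\ref{lem:contender} with $u=\tilde\mu_t\ge s\kappa$ gives
\[
  \cI_t(0)\ge\frac1{16\pi n}.
\]
For $x\ne0$, use data processing and Lemma~\ref{lem:crowd} with $\rho^2=s^2/(1+s^2)$ and $p=\lambda$. Then $\theta\le\theta_0\le1/2$ and $d^{1/p}\le e$, so
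\[
  \cI_t(x)\le\frac{66e\,\theta_0^q}{d^2}<\frac1{500n}<\frac12\cI_t(0).
\]
Thus \eqref{eq:mes} forces $X_{t+1}=0$, and the claim follows by induction.

On $\cE$, the largest posterior mean after $n$ rounds is $\tilde\mu_n\ge0$. By Jensen's inequality in $f(0)$,
\[
  r_n\ge\E_n(sM_q-\tilde\mu_n)_+\ge\frac{s\epsilon}2\,\P(M_q>\kappa+\epsilon)\ge\frac{s\epsilon}8 .
\]
As $r_n\ge0$ always, $R_n\ge c''s\epsilon/8$. Now apply \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
All asymptotics are as $K\to\infty$, and the $o(\cdot)$ terms are deterministic. Put
\[
  h=\lfloor K/2\rfloor,\qquad\rho^2=\frac1{1+\tau^2},\qquad
  \alpha_\star=\frac2{1+\rho^2}=1+\frac{\tau^2}{2+\tau^2}.
\]
Given the past, the unevaluated values are independent standard normals. We may therefore label the points in the order in which they are first evaluated, and realise the interaction as follows. Draw independent standard normals $\xi_j$ and $Z_{j,l}$. The point labelled $j$ has value $\xi_j$, and its $l$th evaluation returns $\xi_j+\tau Z_{j,l}$. After round $n$, the remaining labels are assigned to the unevaluated points, starting with $\hat X_n$ if it is one of them.

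Let $T$ be the first $t<n$ at which $X_{t+1}$ is the $(h+1)$st distinct point, and let $T=n$ if there is no such $t$. This is a stopping time, since $X_{t+1}$ is $\cF_t$-measurable. We show that $\P(T=n)\to1$, which is the first claim.

On $\{T<n\}$, the point $X_{T+1}$ is one of $K-h$ unevaluated points, whose values are independent of the others given $\cF_T$. Use data processing and Lemma~\ref{lem:crowd}, with $p$ arbitrarily close to $(1+\rho^{-2})/2$ from below. This gives
\begin{equation}\label{eq:fresh}
  \cI_T(X_{T+1})\le K^{-\alpha_\star+o(1)}.
\end{equation}

We compare this with the best of the first $h$ points. Let $u=\max_{j\le h}\xi_j$, attained at $j_\circ$, and let $S_l=\sum_{i\le l}Z_{j_\circ,i}$. Let $F_T$ be the conditional distribution function of $u$ given $\cF_T$, which is continuous, and let $\Phi$ be the standard normal distribution function. Define $\cE$ to be the event that
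\[
  F_T(u)\wedge\Phi(u)^h\ge\frac1{\log K},
  \qquad
  0\le u\le\sqrt{2\log K},
  \qquad
  \max_{l\le n}\frac{|S_l|}{\sqrt l}\le(\log K)^{1/4}.
\]
Each condition holds with probability $1-o(1)$. For the first, $F_T(u)$ and $\Phi(u)^h$ are both uniform on $[0,1]$. The second follows from the Gaussian tail bound. For the third, $j_\circ$ is independent of the noise, so $(S_l)$ is a standard Gaussian random walk. The maximal inequality on each of the $O(\log K)$ dyadic ranges of $l$ bounds the failure probability by $O(\log K)\exp(-\sqrt{\log K}/4)$.

Suppose that $\cE$ holds and $T<n$. By time $T$, the point $j_\circ$ has been evaluated $l$ times for some $1\le l\le n$. Its posterior variance is $v=\tau^2/(\tau^2+l)$, and
\[
  \frac{u-\mu_T(j_\circ)}{\sqrt v}=\sqrt v\,u-\frac{S_l}{\sqrt{\tau^2+l}} .
\]
The square of this quantity is at most $2v\log K+o(\log K)$. The posterior distribution function of the maximum over the other points, evaluated at $u$, is at least
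\[
  F_T(u)\Phi(u)^{K-h}\ge(\log K)^{-3}.
\]
Lemma~\ref{lem:contender} holds for all points and all thresholds simultaneously, so we may apply it with $j_\circ$ and $u$. It gives
\[
  \cI_T(j_\circ)\ge v\,K^{-2v-o(1)},
  \qquad\text{where}\qquad
  \frac{\tau^2}{\tau^2+n}\le v\le1-\rho^2 .
\]
The function $v\mapsto vK^{-2v}$ is log-concave, so its minimum over this interval is at an endpoint. Hence
\[
  \cI_T(j_\circ)\ge K^{-\max\{\alpha,\,2(1-\rho^2)\}-o(1)} .
\]
Both $\alpha$ and $2(1-\rho^2)$ are strictly less than $\alpha_\star$. For large $K$, the last display and \eqref{eq:fresh} contradict \eqref{eq:mes}. Thus $\cE\subset\{T=n\}$ for large $K$, and $\P(T=n)\to1$.

On $\{T=n\}$, the recommended point has label at most $h+1$, so
\[
  f_\star-f(\hat X_n)\ge\Delta:=\max_{j>h+1}\xi_j-\max_{j\le h+1}\xi_j .
\]
By symmetry, $\P(\Delta>0)=(K-h-1)/K\to1/2$. Let $\epsilon=1/(4\sqrt{2\log K}+8)$. Applying \eqref{eq:nazarov} conditionally on the second maximum gives $\P(0<\Delta\le\epsilon)\le1/4$. Therefore $R_n\ge(1/4-o(1))\epsilon$, and the second claim follows because $16\sqrt2<25$.
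\end{proof}

\end{document}
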